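# Root-T normality of the nearest neighbor density estimator for stationary spatial-temporal models: an exact criterion under summable mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the nearest neighbor estimator of the marginal density of a strictly stationary sequence of random fields whose marginal law is the same at every site. The sequence is α-mixing with summable coefficients, or (α, φ)-weakly dependent with fast enough polynomial decay. Fix a level at which the density is positive and Hölder continuous and the local time exists as an $L^1$ limit, and consider the tuning sequences $k_T$ that are small enough to make the bias negligible. We prove that some such sequence gives $\sqrt T$-asymptotic normality if and only if the local times have a finite long-run variance. Under a continuity condition on this variance, all of them do. No moment beyond the second is needed, and for every nonsummable mixing rate the equivalence can fail. The proof extends Ibragimov's central limit theorem to variables bounded on one side. For Lipschitz densities and dependence decaying faster than any power, we also raise the exponent of complete convergence from 1/4 to the optimal value 1/3.

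**Keywords** Spatio-temporal data · Nearest neighbors · Local times · Strong mixing · Central limit theorem

**Mathematics Subject Classification** 62G07 · 60F05 · 60J55

## 1 Introduction

When the data are whole curves or surfaces, a marginal density can often be estimated at the parametric rate. Castellana and Leadbetter (1986) proved this for kernel estimators computed from one long trajectory. Further rates and limit laws in that setting are due to Bosq (1997), Bosq and Davydov (1999) and Bosq et al. (1999). Labrador (2008) studied a nearest neighbor estimator built on the occupation measure, and Llop et al. (2011) adapted it to independent curves.

Forzani et al. (2013) carried this estimator over to a dependent sequence of random fields. For a constant mean, their Theorem 2 states $\sqrt T$-asymptotic normality under three main restrictions:

- the sequence is α-mixing with $N\sum_{r\ge N}\alpha(r)\to0$;
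- $T^{1/2}\ll k_T\ll T^{3/4}$;
- the normalized occupation times of different fields are asymptotically uncorrelated.

They leave open the limit law under their more general (α, φ)-weak dependence.

General limit theory does not remove these restrictions without adding others. Ibragimov (1962) needs only $\sum\alpha(r)<\infty$, but for bounded variables. For unbounded ones, Doukhan et al. (1994) and Merlevède and Peligrad (2000) trade moments against the mixing rate. The exact criterion in Denker (1986) asks for uniform integrability of the squared normalized sums. Covariances alone cannot decide the question in general: Herrndorf (1983) constructed uncorrelated sequences that mix arbitrarily fast and violate the central limit theorem (CLT).

Here we show that covariances do decide it for occupation times, because these are nonnegative. Our main result, Theorem 2, concerns strictly stationary sequences with constant mean and a level at which the density and local time are mildly regular. It states that finiteness of the long-run variance of the local times is necessary and sufficient for $\sqrt T$-normality with some undersmoothing choice of $k_T$. It requires only $\sum\alpha(r)<\infty$, which is optimal for this equivalence. It also covers (α, φ)-weak dependence with fast enough polynomial decay, and it puts no lower bound on $k_T$. To our knowledge, the underlying CLT for sequences bounded below (Theorem 3) is new as well.

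The guiding analogy is the theorem of Newman (1980) that associated sequences with summable covariances satisfy the CLT. We show that nonnegative mixing sequences have too little negative dependence to behave differently. We compare blocks of length $n$ and $2n$, as Ibragimov (1975) did under ρ-mixing, and finish with Bernstein's blocks.

Section 2 fixes the dependence notions and Sect. 3 states the results. Section 4 gives examples showing their sharpness, and Sect. 5 concludes. Classical tools are collected in Appendix A, and the proofs are in Appendices B and C.

## 2 Dependence notions

Let $\{\mathcal X_t\}_{t\in\mathbb Z}$ be a strictly stationary sequence of random elements, and let $\mathcal M_a^b=\sigma(\mathcal X_t:a\le t\le b)$.

**Definition 1** Let $\alpha(r)$ be nonincreasing with limit zero, and let $\phi\ge1$ be nondecreasing in both arguments. The sequence is *(α, φ)-weakly dependent* if, for all $u,v,r\ge1$,

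$$|P(A\cap B)-P(A)P(B)|\le\phi(u,v)\,\alpha(r),\qquad A\in\mathcal M_{1-u}^0,\ B\in\mathcal M_r^{r+v-1}.\tag{1}$$

It is *α-mixing* if (1) holds with $\phi\equiv1$.

The second notion is that of Rosenblatt (1956). The first was introduced by Forzani et al. (2013), following Doukhan and Louhichi (1999); we need it only for blocks of consecutive times. We write

$$\alpha_n(r)=\min\{1,\phi(n,n)\alpha(r)\}.$$

*Remark 1* We impose (1) on the whole fields. Forzani et al. (2013) state their conditions site by site, but their proofs apply them to events involving several sites. We also assume strict stationarity in time, where they state only that the fields are identically distributed.

## 3 Density estimation

### 3.1 Setting and notation

Each $\mathcal X_t$ is a jointly measurable real random field on $\mathbf S=[0,1]^d$. Any other rectangle reduces to this one by an affine map, which divides $k_T$ by the volume. The field *admits a local time* if its occupation measure almost surely has a density $\ell_t(\cdot)$. Fix a level $x$ and put

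$$L_t(h)=\frac1{2h}\int_{\mathbf S}\mathbb I\{|\mathcal X_t(\mathbf s)-x|\le h\}\,d\mathbf s,\qquad \bar L_T(h)=\frac1T\sum_{t=1}^TL_t(h).$$

For a real number $0<k_T<T$, let $h_T$ be the smallest solution of $2hT\bar L_T(h)=k_T$. The estimator is

$$\widehat f(x)=\frac{k_T}{2Th_T}.\tag{2}$$

Since $h\bar L_T(h)$ is continuous and nondecreasing, we have the usual link with kernel estimators (cf. Moore and Yackel 1977):

$$\widehat f(x)<y\iff\bar L_T\Big(\frac{k_T}{2Ty}\Big)<y,\qquad y>0.\tag{3}$$

We use the following assumptions.

**H1** The sequence $\{\mathcal X_t\}$ is strictly stationary, $\mathcal X_0$ admits a local time, and $\mathcal X_0(\mathbf s)$ has the same bounded density $f$ for every $\mathbf s$.

**H2** $f(x)>0$ and, for some $\beta\in(0,2]$, $|f(x+u)+f(x-u)-2f(x)|\le C|u|^\beta$ for all $u$.

**H3** One of the following holds:

- (i) the sequence is α-mixing and $\sum_r\alpha(r)<\infty$;
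- (ii) it is (α, φ)-weakly dependent with $\phi(n,n)=O(n^c)$ and $\alpha(r)=O(r^{-b})$, where $c\ge0$ and $b>2c+1$.

**H3′** H3(ii) holds for some $c$ and every $b$.

**H4** As $h\to0$, $L_t(h)$ converges in $L^1$ to a variable $\ell_t$.

A Lipschitz density satisfies the inequality in H2 with $\beta=1$, and a density with bounded second derivative satisfies it with $\beta=2$. In every case $|\mathbb EL_0(h)-f(x)|\le Ch^\beta$. Geometric (α, φ)-weak dependence, with any of the four functions φ of Forzani et al. (2013), implies H3′.

Under H1, assumption H4 holds at almost every $x$, with $\ell_t=\ell_t(x)$. This is Lebesgue's differentiation theorem for the $L^1$-valued function $y\mapsto\ell_t(y)$.

The letter $C$ stands for a finite constant that may change from line to line.

### 3.2 Rates of convergence

As usual, $\xi_T\to0$ a.co. means that $\sum_TP(|\xi_T|>\epsilon)<\infty$ for every $\epsilon>0$.

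**Theorem 1** (Rates of convergence) *Assume* H1, H2 *with $\beta\in[1,2]$, and* H3′. *Let $\lambda\in[0,1]$ be such that $\operatorname{var}L_0(h)=O(h^{-\lambda})$ as $h\to0$; the value $\lambda=1$ is always allowed. If $k_T\asymp T^{1-1/(2\beta+\lambda)}$, then*

$$T^\gamma\big(\widehat f(x)-f(x)\big)\to0\quad a.co.\qquad\text{for every }\gamma<\frac{\beta}{2\beta+\lambda}.$$

*Remark 2* For Lipschitz densities this gives every $\gamma<1/3$, against $\gamma<1/4$ in Theorem 1(a) of Forzani et al. (2013). If the variances are bounded, it gives every $\gamma<1/2$. Without a variance condition the exponent 1/3 cannot be improved (Proposition 2).

### 3.3 Asymptotic normality

Call $\{k_T\}$ *admissible* if $0<k_T=o(T^{1-1/(2\beta)})$. For $\beta=2$ this reads $k_T=o(T^{3/4})$. Define

$$\sigma^2(h)=\sum_{r\in\mathbb Z}\operatorname{cov}\big(L_0(h),L_r(h)\big),\qquad\sigma^2=\lim_{n\to\infty}\frac1n\operatorname{var}\Big(\sum_{t=1}^n\ell_t\Big).$$

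The series converges absolutely under H3, since $L_t(h)$ is bounded. We read $\mathcal N(0,0)$ as the point mass at zero.

**Theorem 2** (Asymptotic normality) *Assume* H1–H4. *Then the limit $\sigma^2$ exists in $[0,\infty]$, and the following hold.*

(a) *If $\sigma^2=\infty$, then for every admissible $\{k_T\}$ and every $z>0$,*

$$\liminf_{T\to\infty}P\Big(\sqrt T\big(\widehat f(x)-f(x)\big)<-z\Big)\ge c_*,$$

*where $c_*>0$ is an absolute constant.*

(b) *If $\sigma^2<\infty$, there is an admissible $\{k_T^0\}$ such that, whenever $0<k_T\le k_T^0$,*

$$\sqrt T\big(\widehat f(x)-f(x)\big)\to\mathcal N(0,\sigma^2)\quad\text{in distribution.}\tag{4}$$

(c) *Let $\sigma^2<\infty$. Then* (4) *holds for every admissible $\{k_T\}$ provided that*

$$\limsup_{h\to0}\sigma^2(h)\le\sigma^2.\tag{5}$$

*If* H3′ *holds and $\beta>1$, condition* (5) *is also necessary for this conclusion.*

Thus, under H1–H4, three properties are equivalent: $\sigma^2<\infty$; tightness of $\sqrt T(\widehat f(x)-f(x))$ for some admissible sequence; and (4) for some admissible sequence.

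The next corollary gives two ways of checking (5). Let $\mathbf U,\mathbf U'$ be uniform on $\mathbf S$, independent of each other and of the fields. When $(\mathcal X_0(\mathbf U),\mathcal X_r(\mathbf U'))$ has a density $f_r$, put $g_r(y,z)=f_r(y,z)-f(y)f(z)$.

**Corollary 1** *Assume* H1 *and* H3.

(a) *Suppose that* H2 *holds at each point of an open interval $I$, and let $\sigma_y^2$ be the value of $\sigma^2$ at level $y$. If $\int_I\sigma_y^2\,dy<\infty$, then at almost every $x\in I$,* (4) *holds for every admissible $\{k_T\}$.*

(b) *Suppose that* H2 *holds, that each $g_r$, $r\ge0$, exists and is continuous at $(x,x)$, and that $\sum_{r\ge1}\sup_B(g_r)_+<\infty$ for a neighborhood $B$ of $(x,x)$. Then* (4) *holds for every admissible $\{k_T\}$, with*

$$\sigma^2=g_0(x,x)+2\sum_{r\ge1}g_r(x,x).$$

Part (b) uses a local, one-sided form of the condition of Castellana and Leadbetter (1986).

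Theorem 2 of Forzani et al. (2013) has two covariance hypotheses, their H6 and H7. As printed, these refer to the same integral and are incompatible. Their proof applies H6 to a single field and H7 to two different fields. With that reading, we recover their result under the weaker dependence assumption H3.

**Corollary 2** *Assume* H1, H2 *with $\beta=2$, and* H3. *Let $k_T/T^{1/2}\to\infty$ and $k_T/T^{3/4}\to0$. Suppose that for every sequence $a_T\sim k_T/(2Tf(x))$,*

$$\operatorname{var}L_0(a_T)\to V<\infty,\qquad\sup_{r\ge1}\big|\operatorname{cov}\big(L_0(a_T),L_r(a_T)\big)\big|=O(a_T^2).$$

*Then $\sqrt T(\widehat f(x)-f(x))\to\mathcal N(0,V)$ in distribution.*

### 3.4 A central limit theorem for sequences bounded below

**Theorem 3** *Let $\{Y_t\}$ be a strictly stationary sequence of integrable real variables, bounded below by a constant and satisfying* H3. *Put $S_n=Y_1+\dots+Y_n$. Then $\operatorname{var}(S_n)/n$ has a limit $V\in[0,\infty]$.*

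*If $V<\infty$, then $(S_n-\mathbb ES_n)/\sqrt n\to\mathcal N(0,V)$ in distribution. If $V=\infty$, no subsequence of $(S_n-\mathbb ES_n)/\sqrt n$ is tight.*

*Remark 3* Let $Q$ be the upper quantile function of $|Y_0|$. Doukhan et al. (1994) assume $\sum_r\int_0^{\alpha(r)}Q^2<\infty$. For $\alpha(r)=r^{-b}$ this asks for roughly $2b/(b-1)$ moments. Unless $Y_0=0$, their condition implies both H3(i) and $V<\infty$, so Theorem 3 contains their CLT for sequences bounded below. By the example of Herrndorf (1983), the lower bound cannot be dropped.

## 4 Examples

We write $\langle u\rangle$ for the fractional part of $u$ and $s_1$ for the first coordinate of $\mathbf s$. The variables $U_t$ are independent, uniform on $[0,1]$, and independent of everything else. Quantile functions are given the value 0 at 0.

### 4.1 The mixing condition

Let $\{\ell_t(\cdot)\}$ be a strictly stationary sequence of positive random densities, with distribution functions $F_t$. The field

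$$\mathcal X_t(\mathbf s)=F_t^{-1}\big(\langle U_t+s_1\rangle\big)\tag{6}$$

has local time $\ell_t(\cdot)$, and its density at every site is $\mathbb E\ell_t(\cdot)$. This construction shows that H3(i) cannot be weakened at all.

**Proposition 1** *Let $\alpha(r)$ be nonincreasing with limit zero and $\sum\alpha(r)=\infty$. There is a sequence of fields, α-mixing with these coefficients, which satisfies* H1, H2 *with $\beta=2$, and* H4 *at $x=0$, and has $\sigma^2=\infty$. Nevertheless, $\sqrt T(\widehat f(0)-f(0))\to0$ in probability for every admissible $\{k_T\}$.*

*Remark 4* Proposition 1 concerns the necessity of a finite variance. Sufficiency in Theorem 3 fails at the rate $\alpha(r)=O(1/r)$: Bradley (1989) constructed a stationary, pairwise independent, three-state sequence with this rate that violates the CLT.

### 4.2 The exponent 1/3

Let $F$ be the distribution function of $f(y)=e^{-|y|}/2$. Let the $R_t$ be independent, with $P(R_t=2^{-j})=1/(j(j+1))$ for $j\ge1$. The fields

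$$\mathcal X_t(\mathbf s)=F^{-1}\big(\langle U_t+R_ts_1\rangle\big)$$

are independent and admit local times. At every site they have the positive Lipschitz density $f$.

**Proposition 2** *For these fields, every sequence $0<k_T<T$ and every $\gamma>1/3$,*

$$\liminf_{T\to\infty}P\big(\widehat f(0)<f(0)-T^{-\gamma}\big)>0.$$

In particular, Theorem 1(b) of Forzani et al. (2013), which asserts every $\gamma<1/2$ with no variance condition, needs an extra hypothesis. The case $\lambda=0$ of Theorem 1 supplies one.

## 5 Conclusions

Under H1–H4, the long-run variance of the local times decides whether the undersmoothed nearest neighbor estimator can attain the rate $\sqrt T$. When it can, it is asymptotically normal for small enough $k_T$, and under (5) for every admissible $k_T$. Among α-mixing rates, summability is exactly what this equivalence requires. We have not treated a nonconstant mean function or a data-driven choice of $k_T$.

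## Appendix A: Auxiliary results

**Hoeffding's identity** (see Lehmann 1966). For bounded $\xi,\xi'\ge0$,

$$\operatorname{cov}(\xi,\xi')=\int_0^\infty\!\!\int_0^\infty\big[P(\xi>y,\xi'>z)-P(\xi>y)P(\xi'>z)\big]\,dy\,dz.\tag{7}$$

**Products** (Volkonskii and Rozanov 1959). Two complex variables of modulus at most one, whose σ-fields have mixing coefficient at most $a$, satisfy $|\mathbb E\xi\xi'-\mathbb E\xi\,\mathbb E\xi'|\le16a$. Suppose that such variables $\xi_1,\dots,\xi_N$ depend on successive time intervals in $[1,T]$ at distance at least $q$ from each other. Then induction gives

$$\Big|\mathbb E\prod\xi_i-\prod\mathbb E\xi_i\Big|\le16N\alpha_T(q).\tag{8}$$

**Moments** (Rosenthal 1970). For independent centered $\xi_i$ and an integer $m\ge1$,

$$\mathbb E\Big(\sum\xi_i\Big)^{2m}\le C_m\Big\{\Big(\sum\mathbb E\xi_i^2\Big)^m+\sum\mathbb E\xi_i^{2m}\Big\}.$$

## Appendix B: Proof of main results

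*Proof of Theorem 1* The value $\lambda=1$ is allowed because $\mathbb EL_0(h)^2\le\sup f/(2h)$.

Put $\gamma_0=\beta/(2\beta+\lambda)$ and let $0<\gamma<\gamma_0$. Apply (3) with $y=f(x)\pm\epsilon T^{-\gamma}$. It suffices to show that $P(|\bar L_T(h)-f(x)|\ge\epsilon T^{-\gamma})$ is summable for deterministic $h\asymp T^{-1/(2\beta+\lambda)}$.

Fix $0<\theta<\gamma_0-\gamma$ and split $\{1,\dots,T\}$ into residue classes modulo $q=\lceil T^\theta\rceil$. Expand the $2m$th moment of the sum of $L_t(h)-\mathbb EL_t(h)$ over one class. By (8) and H3′, it differs from the same moment for independent copies by at most $C(T/h)^{2m}\alpha_T(q)=o(1)$. By Rosenthal's inequality it is therefore at most

$$C\{(Th^{-\lambda})^m+Th^{-2m}\}\le CT\,(Th^\beta)^{2m},$$

where we used $\beta+\lambda\ge1$. Minkowski's inequality and the bias bound give

$$\|\bar L_T(h)-f(x)\|_{2m}\le CT^{\theta+1/(2m)-\gamma_0}.$$

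By Markov's inequality the probability is $O(T^{1-2m(\gamma_0-\gamma-\theta)})$, which is summable for large $m$. □

The remaining proofs need some preparation. Fix $K>0$ and a pair (α, φ) as in H3. Let $\mathcal Y$ be the class of strictly stationary sequences $Y_t\ge0$ that satisfy (1) and $\mathbb EY_0\le K$. For such a sequence put $S_n=Y_1+\dots+Y_n$ and $\tilde S_n=S_n-\mathbb ES_n$, so that $\tilde S_n\ge-Kn$. Define

$$v(n)=\frac{\operatorname{var}S_n}{n}\in[0,\infty],\qquad w_\tau(n)=\frac2{n\tau^2}\log\mathbb Ee^{-\tau\tilde S_n}\in[0,\infty)\quad(\tau>0).$$

The quantity $w_\tau$ serves as a truncated variance. When the sequence depends on $T$ we write $Y^T$, $v^T$ and $w_\tau^T$.

Let

$$\rho(y)=e^{-y}-1+y=y^2\int_0^1(1-u)e^{-uy}\,du.$$

The ratio $2\rho(y)/y^2$ is strictly decreasing and tends to 1 at zero. For $\epsilon\ge0$ and $y\ge-\epsilon$,

$$\min(y^2,|y|)\le3\rho(y),\qquad2\rho(y)\le e^\epsilon y^2,\qquad\rho(2y)\le4e^\epsilon\rho(y).\tag{9}$$

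Since $1+\mathbb E\rho(\tau\tilde S_n)=\mathbb Ee^{-\tau\tilde S_n}\le e^{\tau Kn}$,

$$w_\tau(n)\le\frac2{n\tau^2}\mathbb E\rho(\tau\tilde S_n)\le e^{\tau Kn}\min\{w_\tau(n),v(n)\}.\tag{10}$$

If $Y_t^T\to Y_t$ in $L^1$ and $\tau_T\to0$, then (10) and Fatou's lemma give, for fixed $n$,

$$\liminf_Tw^T_{\tau_T}(n)\ge v(n).\tag{11}$$

In particular, $w_\tau(n)\to v(n)$ as $\tau\to0$ for a fixed sequence.

The next four lemmas are proved in Appendix C. The second is the main step.

**Lemma 1** *Let $r_i=\lceil2^{i-1}\rceil$ and $\delta_j=2^{-j}\sum_{i=0}^j4^i\alpha_{2^j}(r_i)$. Then $\Delta_m=\sum_{j\ge m}\delta_j$ is finite and tends to zero. Moreover, for large $T$ there are powers of two $q_T\le p_T$ such that*

$$T^{1/4}\le p_T=o(\sqrt T),\qquad q_T=o(p_T),\qquad(T/p_T)\,\alpha_T(q_T)\to0.$$

**Lemma 2** *There are constants $J_0$ and $C$, depending only on $K$ and $\Delta_0$, with the following property. For every sequence in $\mathcal Y$, every $J\ge J_0$, all integers $0\le m\le M$ and all $0<\tau\le1/(J2^M)$,*

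$$w_\tau(2^m)\le w_\tau(2^M)+\frac CJ\big(1+w_\tau(2^M)\big)+CJ^2\Delta_m.\tag{12}$$

**Lemma 3** *Let $D_1,\dots,D_N$ be independent copies of a centered variable $D\ge-1/4$. If $(\mathbb Ee^{-D})^N\ge e$, then*

$$P\Big(\sum D_i\le-\log2\Big)\ge c_*:=(e-2)^2e^{-11}.$$

**Lemma 4** *Let $Y^T\in\mathcal Y$, where $T\to\infty$ along any sequence of integers, and let $\tilde S_T$ be the centered sum of the first $T$ terms of $Y^T$.*

(a) *If $\limsup v^T(p_T)\le V\le\liminf w^T_{1/\sqrt T}(p_T)$ for a finite $V$, then $\tilde S_T/\sqrt T\to\mathcal N(0,V)$.*

(b) *If $w^T_{\theta/\sqrt T}(p_T)\to\infty$ for every $\theta>0$, then $\liminf P(\tilde S_T<-z\sqrt T)\ge c_*$ for every $z>0$.*

Letting $\tau\to0$ shows that (12) also holds with $v$ in place of $w_\tau$. Take the lower limit in $M$, then the upper limit in $m$, and then let $J\to\infty$. It follows that $V(Y)=\lim_mv(2^m)$ exists in $[0,\infty]$, and that

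$$v(2^m)\le V(Y)+\frac CJ\big(1+V(Y)\big)+CJ^2\Delta_m,\qquad J\ge J_0.\tag{13}$$

Hence, for any $Y^T\in\mathcal Y$,

$$\limsup_Tv^T(p_T)\le\limsup_TV(Y^T).\tag{14}$$

If $\tau_T=O(T^{-1/2})$, then $\tau_Tp_T\to0$. For each fixed $J$ and large $T$, (12) therefore applies with $2^M=p_T$. Letting $T$, $m$ and $J$ tend to infinity in this order gives

$$\liminf_Tw^T_{\tau_T}(p_T)\ge\limsup_m\,\liminf_Tw^T_{\tau_T}(2^m).\tag{15}$$

*Proof of Theorem 3* After adding a constant, we may assume that $Y\in\mathcal Y$. Put $V=V(Y)$. Then $v(p_T)\to V$. By (11) and (15), $\liminf w_{\theta/\sqrt T}(p_T)\ge V$ for every $\theta>0$. Lemma 4 now gives both distributional statements. It remains to prove that $v(n)\to V$ along all integers.

If $V=\infty$, Lemma 4(b) and Chebyshev's inequality give $\liminf v(n)\ge c_*z^2$ for every $z>0$.

If $V<\infty$, the CLT and the convergence $v(2^j)\to V$ imply that $\{\tilde S_{2^j}^2/2^j\}$ is uniformly integrable. Split $[1,n]$ according to the binary expansion of $n$. Then $\tilde S_n/\sqrt n=\sum_j(2^j/n)^{1/2}\zeta_j$, where $\zeta_j$ has the law of $\tilde S_{2^j}/2^{j/2}$ and the weights sum to less than 4. By the Cauchy–Schwarz inequality,

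$$\tilde S_n^2/n\le4\sum_j(2^j/n)^{1/2}\zeta_j^2.$$

So $\{\tilde S_n^2/n\}$ is uniformly integrable, and the CLT gives $v(n)\to V$. □

*Proof of Theorem 2* With $K=\sup f$, the sequences $\{L_t(h)\}$ and $\{\ell_t\}$ belong to $\mathcal Y$. Thus $\sigma^2$ exists by Theorem 3. Put

$$Z_T(h)=\sqrt T\big(\bar L_T(h)-\mathbb EL_0(h)\big),\qquad a_T(z)=\frac{k_T}{2T\big(f(x)+z/\sqrt T\big)}.$$

For admissible $\{k_T\}$ and fixed real $z$ we have $\sqrt T\,a_T(z)^\beta\to0$. By (3) and H2,

$$P\Big(\sqrt T\big(\widehat f(x)-f(x)\big)<z\Big)=P\big(Z_T(a_T(z))<z+o(1)\big),\tag{16}$$

where the $o(1)$ is deterministic.

Take $Y_t^T=L_t(a_T(z))$. By H4, (11) and (15),

$$\liminf_Tw^T_{\theta/\sqrt T}(p_T)\ge\sigma^2\qquad\text{for every }\theta>0.$$

If $\sigma^2=\infty$, Lemma 4(b) and (16) prove (a). If $\sigma^2<\infty$ and (5) holds, then (14) gives $\limsup v^T(p_T)\le\sigma^2$. Lemma 4(a) and (16) then prove the first statement of (c).

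For (b), choose $0<h_T^0\le T^{-1/\beta}$ so small that

$$\sqrt T\sup_{h\le h_T^0}\mathbb E|L_0(h)-\ell_0|\to0,$$

and put $k_T^0=Tf(x)h_T^0$. This sequence is admissible. If $k_T\le k_T^0$, then $a_T(z)\le h_T^0$ for large $T$. Hence $Z_T(a_T(z))$ differs from $T^{-1/2}\sum_{t\le T}(\ell_t-\mathbb E\ell_t)$ by a term tending to zero in $L^1$. Theorem 3 and (16) give (4).

It remains to prove necessity in (c). Suppose that $h_j\to0$ and $\sigma^2(h_j)\to V\in(\sigma^2,\infty]$. Fix $\theta\in(1/(2\beta),1/2)$ and put $T_j=\lceil h_j^{-1/\theta}\rceil$. Passing to a subsequence, we may assume that $T_j$ is strictly increasing and that $\sigma(h_j)$ is bounded away from zero.

For $T=T_j$ let $Y_t^T=L_t(h_j)/\sigma(h_j)$. These sequences lie in $\mathcal Y$ for a suitable $K$, and they satisfy $V(Y^T)=1$ and $Y_t^T\le CT^\theta$. By (13), $v^T(1)\le C$.

Take powers of two $n_T\asymp T^\epsilon$ with $0<\epsilon<\min(1/4,1/2-\theta)$. Splitting the following sum at $r=n_T^{1/3}$ and using H3′, we get

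$$|1-v^T(n_T)|\le2\sum_{r\ge1}\min\Big(1,\frac r{n_T}\Big)\big|\operatorname{cov}(Y_0^T,Y_r^T)\big|\le Cn_T^{-1/3}+CT^{2\theta}\sum_{r>n_T^{1/3}}\alpha(r)\to0.$$

Since $|\tilde S_{n_T}|/\sqrt T\le Cn_TT^{\theta-1/2}\to0$ and $2\rho(y)\sim y^2$ at zero, (10) gives $w^T_{1/\sqrt T}(n_T)\to1$. Then (12), with $2^m=n_T$ and $J$ arbitrarily large, gives $\liminf w^T_{1/\sqrt T}(p_T)\ge1$. By (14) and Lemma 4(a),

$$Z_{T_j}(h_j)/\sigma(h_j)\to\mathcal N(0,1).$$

Choose $k_{T_j}$ so that $a_{T_j}(-1)=h_j$, and put $k_T=T^{1-\theta}$ for all other $T$. This sequence is admissible. Along $T_j$, the probability in (16) with $z=-1$ tends to $P(\mathcal N(0,1)<-V^{-1/2})$. This is larger than $P(\mathcal N(0,\sigma^2)<-1)$, so (4) fails. □

*Proof of Corollary 1* (a) Let $v_y$ denote the function $v$ of the sequence $\{\ell_t(y)\}$. Since $L_t(h)$ is the average of $\ell_t(y)$ over $[x-h,x+h]$, Jensen's inequality gives

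$$2^{-m}\operatorname{var}\Big(\sum_{t=1}^{2^m}L_t(h)\Big)\le\frac1{2h}\int_{x-h}^{x+h}v_y(2^m)\,dy.$$

By (13), $v_y(2^m)\le C(1+\sigma_y^2)$. For small $h$, dominated convergence therefore yields $\sigma^2(h)\le(2h)^{-1}\int_{x-h}^{x+h}\sigma_y^2\,dy$. So (5) holds at every Lebesgue point of $y\mapsto\sigma_y^2$ at which H4 holds, and Theorem 2(c) applies.

(b) The covariance of $L_0(h)$ and $L_r(h')$ is the average of $g_r$ over $[x-h,x+h]\times[x-h',x+h']$. The case $r=0$, together with H2, shows that $L_0(h)$ is Cauchy in $L^2$. Thus H4 holds and $\operatorname{cov}(\ell_0,\ell_r)=g_r(x,x)$.

The stated series converges in $[-\infty,\infty)$, and its Cesàro means tend to $\sigma^2\ge0$. Hence it equals $\sigma^2$, which is finite. Fatou's lemma, with the summable upper bound $\sup_B(g_r)_+$, gives (5). □

*Proof of Corollary 2* Let $a_T=a_T(z)$ and $Y_t^T=L_t(a_T)$. Since $p_Ta_T^2\to0$, we have $v^T(n)\to V$ uniformly in $n\le p_T$. For fixed $n$,

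$$|\tilde S_n|/\sqrt T\le n/(2a_T\sqrt T)\to0,$$

so $w^T_{1/\sqrt T}(n)\to V$ by (10). Now apply (15), Lemma 4(a) and (16). The last of these does not use H4. □

*Proof of Proposition 1* We may assume that $\alpha\le1$. For $j\ge1$ put $\pi_j=(\alpha(2^{j+2})-\alpha(2^{j+3}))/15$. Then $\sum\pi_j\le1/15$, and

$$30\sum_{j\ge1}2^j\pi_j\ge\sum_{i\ge1}2^i\alpha(2^{i+2})=\infty.$$

Mark each interval of $2^j$ consecutive integers, independently, with probability $2^{-j}\pi_j$. *Keep* a marked interval if it meets no other marked interval of equal or greater length. Kept intervals are disjoint. A marked interval is kept with conditional probability at least $1-2\sum\pi_i\ge1/2$.

Let $f$ be the standard normal density and $\psi(y)=(1-|y|)_+$. If $t$ lies in a kept interval of length $n$, put $\xi_t=n-1$ when $t$ is its first point and $\xi_t=-1$ otherwise, and set

$$\ell_t(y)=f(y)+\tfrac12f(3)\,\xi_t\big\{\psi(ny)-n^{-1}\psi(y-2)\big\}.$$

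For all other $t$ put $\xi_t=0$ and $\ell_t(\cdot)=f$. Each $\ell_t(\cdot)$ is a positive continuous density. We have $\mathbb E|\xi_t|\le2\sum\pi_j$, and translation invariance gives $\mathbb E\ell_t(\cdot)=f$.

Define the fields by (6). They satisfy H1 and H2, and H4 follows by dominated convergence. Moreover,

$$\mathbb E\xi_0^2\ge\tfrac12\sum_j2^{-j}\pi_j(2^j-1)^2=\infty.$$

Since local times are nonnegative, it follows that $\sigma^2=\infty$.

The functions $\ell_t(\cdot)-f$ sum to zero over each kept interval. Let $N_t$ be the length of the kept interval containing $t$, or zero if there is none. Then $|Z_T(h)|\le(N_1+N_T)/\sqrt T$ for all $h\le1$. Since $N_T$ has the law of $N_1$, (16) gives the asserted convergence in probability.

To check mixing, fix $r\ge1$. Let $E$ be the event that a marked interval of length greater than $r/4$ meets $[0,r]$. Then

$$P(E)\le\sum_{2^j>r/4}(2^j+r)2^{-j}\pi_j\le5\sum_{2^{j+2}>r}\pi_j\le\alpha(r)/3.$$

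Erase all such marks and rebuild the fields. Outside $E$ nothing changes. The rebuilt fields with $t\le0$ use only marks of intervals starting at or before $r/4$. Those with $t\ge r$ use only marks of intervals ending at or after $3r/4$. Every interval with both properties has been erased, so the two families of fields are independent. The left side of (1) is therefore at most $3P(E)\le\alpha(r)$. □

*Proof of Proposition 2* We may assume that $\gamma<1/2$. By (3), the event is $\{\bar L_T(h)<1/2-T^{-\gamma}\}$ for a deterministic $h=h(T)$. With $h'=\min(h,1)$,

$$\mathbb EL_0(h)=\frac{1-e^{-h}}{2h}\le\frac12-\frac{h'}6,\qquad\operatorname{var}\bar L_T(h)\le\frac1{4Th'}.$$

If $h\ge T^{-1/3}\log T$, Chebyshev's inequality bounds the probability of the complement by $C/(Th'^3)$, which tends to zero.

Suppose instead that $h<T^{-1/3}\log T$. Let $\tau=T^{\gamma-1}/2$ and $D=\tau(L_0(h)-\mathbb EL_0(h))$. Choose $r=2^{-j}$ with $\max(h,\tau)\le r<2\max(h,\tau)$. Then $j=O(\log T)$ and $r\le2T^{-1/3}\log T$.

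On the event $\{R_0=r,\ (1-r)/2\le U_0\le1/2\}$, the interval $[U_0,U_0+r]$ contains $[1/2,F(h)]$, whose length is at least $h/4$. On this event $L_0(h)\ge1/(8r)$, so $D\ge\tau/(16r)$ for large $T$. By (9),

$$T\,\mathbb E\rho(D)\ge\frac{Tr}{6j(j+1)}\Big(\frac\tau{16r}\Big)^2\ge\frac{T^{2\gamma-2/3}}{C\log^3T}\to\infty.$$

Hence $(\mathbb Ee^{-D})^T\ge e$ for large $T$. By Lemma 3, with probability at least $c_*$,

$$\bar L_T(h)\le\mathbb EL_0(h)-(2\log2)T^{-\gamma}<1/2-T^{-\gamma}.\qquad\square$$

## Appendix C: Proof of the auxiliary lemmas

*Proof of Lemma 1* Under H3(i), $\sum_j\delta_j\le2\sum_i2^i\alpha(r_i)<\infty$. Monotonicity and summability also give $r\alpha(r)\to0$. Let $p_T$ and $q_T$ be powers of two within a factor 2 of $\sqrt T/B$ and $\sqrt T/B^2$. For fixed $B$ we have $(T/p_T)\alpha(q_T)\to0$. It suffices to let $B=B_T\to\infty$ slowly enough.

Under H3(ii), choose $\theta$ with $b/(b-c)<\theta<\min(2,b)$. Since $\min(1,y)\le y^{\theta/b}$, we have $\alpha_n(r)\le Cn^{c\theta/b}r^{-\theta}$. Thus $\delta_j\le C2^{j(1-\theta+c\theta/b)}$, which is summable. Take $p_T\asymp T^{1/2-\epsilon}$ and $q_T\asymp T^{1/2-2\epsilon}$. Then

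$$(T/p_T)\,\alpha_T(q_T)\le CT^{1/2+\epsilon+c-b(1/2-2\epsilon)},$$

which tends to zero for small $\epsilon$ because $b>2c+1$. □

*Proof of Lemma 2* Let $J\ge18K$ and $\tau\le1/(J2^M)$. Put $\mu=\mathbb EY_0$ and

$$W=\max_{j\le M}w_\tau(2^j),\qquad\eta_j=\mathbb E(S_{2^j}-J2^j)_+,\qquad\kappa_j=2J^2\delta_j+4K\sum_{i=0}^j2^{i-j}\eta_i.$$

In Steps 1–3 the constants depend only on $K$. For $n=2^j$, write $S=Y_{1-n}+\dots+Y_0$ and $S'=Y_1+\dots+Y_n$.

*Step 1: a lower bound for covariances.* Let $G$ be bounded, nondecreasing and 1-Lipschitz on $[0,\infty)$, with $G(0)=0$. We claim that

$$\operatorname{cov}\big(G(S),G(S')\big)\ge-n\kappa_j.\tag{17}$$

First let $\xi,\xi'\ge0$ be bounded variables with mixing coefficient at most $a$, and let $u>0$. Bound the integrand in (7) below by $-a$ on $[0,u]^2$ and by $-P(\xi>y)P(\xi'>z)$ elsewhere. This gives

$$\operatorname{cov}(\xi,\xi')\ge-au^2-\mathbb E\xi\,\mathbb E(\xi'-u)_+-\mathbb E\xi'\,\mathbb E(\xi-u)_+.\tag{18}$$

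For $0\le i\le j$ define

$$\xi_i'=G\Big(\sum_{2^{i-1}<t\le n}Y_t\Big)-G\Big(\sum_{2^i<t\le n}Y_t\Big)\ge0.$$

Then $\sum_i\xi_i'=G(S')$ and $\sum_{l\le i}\xi_l'\le Y_1+\dots+Y_{2^i}$. Also, $\xi_i'$ depends only on times $t>2^{i-1}$. Define $\xi_i$ in the same way with $Y_{1-t}$ in place of $Y_t$. Then

$$\operatorname{cov}\big(G(S),G(S')\big)=\sum_{i=0}^j\Big\{\operatorname{cov}\Big(\xi_i,\sum_{l\le i}\xi_l'\Big)+\operatorname{cov}\Big(\sum_{l<i}\xi_l,\ \xi_i'\Big)\Big\}.$$

In each covariance with index $i$, the two arguments depend on blocks of length at most $n$ at distance at least $r_i$. Each argument is bounded by a variable with the law of $S_{2^i}$. By (18) with $u=J2^i$, the covariance is at least

$$-J^24^i\alpha_n(r_i)-2K2^i\eta_i.$$

Summing these bounds proves (17).

*Step 2: summing the errors.* For $u>0$ let $H_u(y)=y\min(y,u)$. With $n=2^j$ and $u=Jn$, define

$$\Lambda_j=\frac1n\big\{\mathbb EH_u(S_n)-(n\mu)^2\big\}.$$

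The function $H_u(y)-2n\mu y+(n\mu)^2$ has expectation $n\Lambda_j$ at $y=S_n$. It equals $(y-n\mu)^2$ for $0\le y\le u$, and it equals $(u-n\mu)^2+(u-2n\mu)(y-u)$ for $y>u$. It therefore lies between

$$\tfrac u2(y-u)_+\qquad\text{and}\qquad\min\{(y-n\mu)^2,\ u|y-n\mu|\}.$$

For $j\le M$ we have $u\le1/\tau$, so (9) and (10) give

$$0\le\tfrac J2\eta_j\le\Lambda_j\le CW.\tag{19}$$

Next, for $y,z\ge0$,

$$H_{2u}(y+z)\ge H_u(y)+H_u(z)+2\min(y,u)\min(z,u)+u(y-u)_++u(z-u)_+.\tag{20}$$

There is equality when $y,z\le u$ and when $y,z\ge u$. If $y>u\ge z$, the right side equals $2u(y+z)+z^2-u^2$. This is at most $2u(y+z)$. It is also at most $(y+z)^2$, because $(y+z-u)^2\ge z^2$. The remaining case is symmetric.

Take expectations in (20) at $(y,z)=(S,S')$. We have $\mathbb E\min(S,u)=n\mu-\eta_j$, so (17) with $G=\min(\cdot,u)$ gives

$$\mathbb E\big[\min(S,u)\min(S',u)\big]\ge(n\mu)^2-2nK\eta_j-n\kappa_j.$$

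After division by $2n$ we obtain

$$\Lambda_{j+1}\ge\Lambda_j+(J-2K)\eta_j-\kappa_j.$$

In the rest of this step, sums over $j$ run over $m\le j<M$. Telescoping and (19) yield

$$(J-2K)\sum_j\eta_j\le CW+\sum_j\kappa_j.$$

On the other hand, the definition of $\kappa_j$ gives

$$\sum_j\kappa_j\le2J^2\Delta_m+8K\sum_j\eta_j+8K\max_{i\le m}\eta_i.$$

The last term is at most $CW/J$ by (19). Since $8K/(J-2K)\le\min(1/2,C/J)$, the two inequalities combine to give

$$\sum_{j=m}^{M-1}\kappa_j\le4J^2\Delta_m+CW/J.\tag{21}$$

*Step 3: doubling the block.* Let $j<M$ and $G(y)=(1-e^{-\tau y})/\tau$. By Jensen's inequality, $\mathbb Ee^{-\tau(S+S')}\ge e^{-2\tau Kn}\ge1/2$. Using $\log y\ge1-1/y$ and (17), we get

$$w_\tau(2n)-w_\tau(n)=\frac1{n\tau^2}\log\frac{\mathbb Ee^{-\tau(S+S')}}{(\mathbb Ee^{-\tau S})^2}\ge\frac{\operatorname{cov}(G(S),G(S'))}{n\,\mathbb Ee^{-\tau(S+S')}}\ge-2\kappa_j.$$

Summing over $m\le j<M$ and using (21), we find a constant $C_1=C_1(K)$ such that

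$$w_\tau(2^m)\le w_\tau(2^M)+8J^2\Delta_m+C_1W/J.\tag{22}$$

*Step 4: conclusion.* Put $J_0=\max(18K,2C_1)$ and let $J\ge J_0$. Then (22) also holds with $J_0$ in place of $J$. Since $W$ is finite, maximizing that inequality over $m$ gives

$$W\le2w_\tau(2^M)+16J_0^2\Delta_0.$$

Substituting this bound in (22) proves (12). □

*Proof of Lemma 3* Multiplying $D$ by a factor in $(0,1]$ only shrinks the event. By continuity, we may therefore assume that $(\mathbb Ee^{-D})^N=e$. Since $\mathbb E\rho(D)\le e^{1/4}-1\le1$,

$$N\,\mathbb E\rho(D)\le2N\log\big(1+\mathbb E\rho(D)\big)=2.$$

Let $\zeta=\exp(-\sum D_i)$. Then $\mathbb E\zeta=e$ and, by (9),

$$\mathbb E\zeta^2=\big(1+\mathbb E\rho(2D)\big)^N\le\exp(8e^{1/4})\le e^{11}.$$

The Cauchy–Schwarz inequality gives $e-2\le\mathbb E[\zeta;\zeta\ge2]\le\{e^{11}P(\zeta\ge2)\}^{1/2}$. □

*Proof of Lemma 4* We drop the index $T$ from $p$, $q$, $v$ and $w$. Let $N=\lfloor T/(p+q)\rfloor$, so that $N\sim T/p$. Let $\Sigma$ be a sum of $N$ independent copies of $\tilde S_p$.

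We first show that, if $\tau=\tau_T$ satisfies $T\tau^2(1+w_\tau(p))=O(1)$, then

$$\mathbb Ee^{iu\tau\tilde S_T}-\mathbb Ee^{iu\tau\Sigma}\to0\qquad\text{for every real }u.\tag{23}$$

Split $[1,T]$ into $N$ long blocks of length $p$, alternating with $N$ short blocks of length $q$, followed by a remainder. The remainder contributes at most $2K\tau(p+q)\to0$ to $\tau\tilde S_T$ in $L^1$.

For a short block, (9), (10) and Lemma 2 give

$$\big|\mathbb Ee^{iu\tau\tilde S_q}-1\big|\le C\,\mathbb E\rho(\tau\tilde S_q)\le Cq\tau^2\big(1+w_\tau(p)\big)=O(q/T)=o(1/N).$$

By (8) and Lemma 1, the total contribution of the short blocks has characteristic function tending to one, so it tends to zero in probability. Applying (8) to the long blocks now proves (23).

(a) Let $\tau=T^{-1/2}$ and $D=\tau\tilde S_p$. Then $D\ge-\epsilon_T$, where $\epsilon_T=\tau Kp\to0$. By (10) and the hypothesis, both $v(p)$ and $w_\tau(p)$ tend to $V$. Hence

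$$N\,\mathbb ED^2\to V,\qquad N\,\mathbb E\big[e^{\epsilon_T}D^2-2\rho(D)\big]\to0.$$

The expression in brackets is nonnegative by (9). For fixed $\epsilon>0$, on the event $\{D>\epsilon\}$ it is at least $(1-2\rho(\epsilon)/\epsilon^2)D^2$, and this coefficient is positive. Thus $N\,\mathbb E[D^2;|D|>\epsilon]\to0$. Lindeberg's theorem gives $\tau\Sigma\to\mathcal N(0,V)$, and (23) proves (a).

(b) The function

$$\tau\mapsto N\log\mathbb Ee^{-\tau\tilde S_p}=\tfrac12Np\,\tau^2w_\tau(p)$$

is continuous and vanishes at zero. At $\tau=\theta/\sqrt T$ it tends to infinity, for every $\theta>0$. The first point $\tau_T$ at which it equals 1 therefore satisfies $\tau_T=o(T^{-1/2})$, and (23) applies to this sequence.

By Lemma 3, $P(\tau_T\Sigma\le-\log2)\ge c_*$ for large $T$. The variables $\tau_T\Sigma$ are centered, so

$$\mathbb E|\tau_T\Sigma|=2\,\mathbb E(-\tau_T\Sigma)_+\le2\,\mathbb Ee^{-\tau_T\Sigma}=2e.$$

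They are therefore tight. By (23), $\tau_T\tilde S_T$ has the same limit as $\tau_T\Sigma$ along every subsequence on which the latter converges in distribution. Since $\log2>1/2$, the portmanteau theorem gives

$$\liminf_TP(\tau_T\tilde S_T<-1/2)\ge c_*.$$

For each $z>0$ we have $1/(2\tau_T)>z\sqrt T$ when $T$ is large, and (b) follows. □
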